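# Oblivious Matrix Factorization with Sublogarithmic Overhead per Iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

A trusted processor that trains a recommender must hide which users rated which items. With a constant number of private registers and sparse data, published methods pay at least a logarithmic factor for this in every iteration of gradient descent.

We give a deterministic algorithm with a smaller overhead on the word RAM with multiplication. For $M$ ratings, $n$ users, $m$ items and dimension $d$, let $N=M+n+m$ and $\Lambda=\log(4+nm/N)$. After an $O(N\log N)$ setup, each iteration takes time $O(dN\Lambda/(\log\Lambda)^{\delta})$, for any fixed $0<\delta<1/8$. The access pattern depends only on public parameters. When the ratings are not extremely sparse, we also show that algorithms with a fixed access pattern that move profile coordinates intact need $\Omega(N\Lambda)$ time per iteration. The saving of $(\log\Lambda)^\delta$ uses a Walsh–Hadamard circuit bound from a recent preprint.

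## 1 Introduction

Organizations that hold private ratings can train a joint recommender inside a trusted processor. Encryption protects the contents of its memory, but the host still sees every address. For ordinary gradient descent, these addresses disclose who rated what.

Ohrimenko et al. [1, Theorem 3] removed this leak. For fixed dimension and $\tilde n=\max(n,m)$, their data-oblivious algorithm performs $T$ iterations in time
$$O(N\log^2N+TN\log^2\tilde n).$$
Optimal sorting networks [2, 12] or optimal oblivious RAM [4] remove one logarithm from each term. To our knowledge, the resulting overhead of $O(\log\tilde n)$ per iteration is the best published bound for sparse ratings with constant private memory.

We compute the same iterations, in dimension $d$, in time
$$O\!\left(N\log N+TdN\,\frac{\Lambda}{(\log\Lambda)^{\delta}}\right),\qquad \Lambda=\log\left(4+\frac{nm}{N}\right),$$
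for every fixed $0<\delta<1/8$ (Theorem 2). Since $nm/N<\min(n,m)$, the overhead per iteration is $O(\log\tilde n/(\log\log\tilde n)^\delta)$ at every density. It drops to $o(\log\log\tilde n)$ when a $1/\mathrm{polylog}\,\tilde n$ fraction of the matrix is rated.

The improvement has two parts. First, we reduce an iteration to linear work and secret permutations of arrays of length about $nm/N$. This gives overhead $O(\Lambda)$. For fixed $d$ and $M=\omega(\tilde n\log\tilde n)$, that is optimal among algorithms with a fixed access pattern that move profile coordinates intact (Theorem 3). Second, we pass this limit by splitting and encoding the coordinates. The main tool is a word layout whose many lanes can be permuted arbitrarily with two multiplications. It strengthens an approach of Domingues [9] and is combined with the Walsh–Hadamard circuits of [19].

The results are asymptotic, and the constants in the second part are far too large for practice. The setup still takes $O(N\log N)$ time, so the total improves on $O(TdN\log\tilde n)$ only when $Td$ is unbounded.

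## 2 Preliminaries

Logarithms are binary, and $[P]=\{0,\dots,P-1\}$.

**Machine model.** The processor has $O(1)$ private registers of $w$ bits. A word holds any address, so $w\ge\log P$ whenever an array of length $P$ is stored. Integer arithmetic, comparisons, shifts, bitwise operations and conditional moves take unit time. Integers of $O(w)$ bits can therefore be multiplied in $O(1)$ time. A rating or profile coordinate occupies one word, and arithmetic on these scalars also takes unit time.

**Adversary model.** As in [1], the adversary sees the *trace*: the type and address of every access to code or data. Registers are hidden, the hardware encrypts memory contents, and timing and power channels are excluded.

**Security guarantees.** We call an algorithm *oblivious* if its trace is a function of its public parameters. A simulator then obtains exactly the same trace by running the algorithm on any input with those parameters. All our loops have public bounds, and all secret decisions use conditional moves.

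## 3 Data-Oblivious Primitives

We list the results that we import and then build a faster permutation primitive from them.

### 3.1 Known Building Blocks

**Sorting** [2, 12]. An array of $P$ records of $O(1)$ words can be sorted deterministically and obliviously in $O(P\log P)$ time.

**Compaction** [4]. Given $P$ such records, some of them marked, a deterministic oblivious algorithm moves the marked records to the front in $O(P)$ time. It need not preserve order. It moves records only by conditional copies, whose conditions depend only on the marks.

**Expanders** (Margulis, Gabber–Galil; see [13, Theorem 8.2]). For every $z$ there are eight explicit affine permutations of $\mathbb Z_z^2$ whose average has operator norm at most $5\sqrt2/8$ on real vectors with sum zero. Note that $(5\sqrt2/8)^6<1/2$.

**Walsh–Hadamard circuits** ([19, Theorem 5.1], as stated in [9, Section 1.1]). Let $H=((-1)^{\langle x,y\rangle})_{x,y\in\{0,1\}^k}$. For every fixed $\alpha>1/2$, the map $z\mapsto Hz$ has a circuit of $O(2^kk^\alpha)$ gates. Each gate is a linear combination of two earlier values with coefficients in $\mathbb Z[1/2]$.

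Given $\delta<1/8$, we fix $\alpha>1/2$ with $\delta<(1-\alpha)/4$. A weaker circuit bound, with any exponent $\alpha<1$, would still give our results for $\delta<(1-\alpha)/4$.

### 3.2 Permuting the Lanes of a Word

Multiplication adds up shifted copies of an integer. We seek a layout that fills a constant fraction of an integer, yet lets every unwanted copy fall into a gap.

Fix $k\ge1$ and put
$$K=2^k,\quad r=k+1,\quad h=2r^2,\quad \nu=24r^4,\quad W=(\nu+2)^{2\nu}.$$
Thus $\log W=O(r^4\log r)$.

**Nearly disjoint sets.** Consider strings of length $h$ over an alphabet of size $12r$. The fraction that agree with a given string in at least $r$ places is at most
$$\binom hr(12r)^{-r}\le(e/6)^r<2^{-r}.$$
We can therefore choose $K/2$ strings greedily so that any two agree in fewer than $r$ places. View each as a set of (place, letter) pairs. This gives sets $S_s\subseteq[24r^3]$, for $s\in[K/2]$, of size $h$ and with pairwise intersections smaller than $r$.

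**Tags.** Let $a$ be an integer matrix with $r$ rows and $24r^3$ columns, so that it has $\nu$ entries. Its $s$-*phases* are the residues
$$\sum_{x\in S_s}a_{p,x}\bmod 2h,\qquad p\in[r].$$
Bit $p$ of $\mathrm{tag}_s(a)\in\{0,1\}^r$ is $0$ if phase $p$ lies in $[0,h)$, and is $1$ otherwise.

For $j\in[K]$, let $\bar j\in\{0,1\}^r$ be the binary expansion of $K+j$. These strings are distinct and nonzero. Let $\Delta_{s,j}$ be the 0/1 matrix whose entry $(p,x)$ is $1$ exactly when $\bar j_p=1$ and $x\in S_s$. Adding $\Delta_{s,j}$ to a matrix XORs $\bar j$ into its $s$-tag. For $t\ne s$, it advances each $t$-phase by an amount between $0$ and $r$.

Let $Z_s$ be the set of matrices with entries in $[\nu]$ such that:

1. all $s$-phases lie in $[0,h-r)$;
2. for each $t\ne s$, some $t$-phase lies outside $[-r,h)$ modulo $2h$.

For $a\in Z_s$ and every $j$, these conditions give:

- **(A)** $\mathrm{tag}_s(a+\Delta_{t,j})=0$ whenever $t\ne s$.
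- **(B)** $\mathrm{tag}_s(a+\Delta_{s,j})=\bar j$, and no tag of $a+\Delta_{s,j}$ is zero.

To bound $|Z_s|$, choose the entries uniformly from $[\nu]$. For $t\neq s$, the $s$-phases and $t$-phases are $2r$ independent uniform residues. This holds because $2h$ divides $\nu$ and each of $S_s,S_t$ has an element outside the other. Condition 1 thus has probability
$$2^{-r}\left(1-\tfrac1{2r}\right)^r\ge\tfrac1{4K}.$$
Given condition 1, a fixed $t$ violates condition 2 with probability $2^{-r}(1+\frac1{2r})^r\le1/K$. A union bound over $t$ gives $|Z_s|\ge\nu^\nu/(8K)$.

**Positions.** A *slice* is a triple $\sigma=(s,a,b)$ with $a,b\in Z_s$. Since $W\le e^4\nu^{2\nu}$, the set $\Sigma$ of slices satisfies
$$K|\Sigma|\ge\frac{\nu^{2\nu}}{128}\ge\frac{W}{128e^4}.\tag{1}$$
For $i,j\in[K]$ and $t\in[K/2]$, define points of $\mathbb Z^{2\nu}$ by
$$\mathrm{in}(\sigma,j)=(a,\;b+\Delta_{s,j}),\qquad \mathrm{out}(\sigma,i)=(a+\Delta_{s,i},\;b),$$
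$$\mathrm{move}(t,j,i)=(\Delta_{t,i},\;-\Delta_{t,j}).$$

**Lemma 1.** *For slices $\sigma=(s,a,b)$ and $\sigma'=(s',a',b')$, the equation*
$$\mathrm{in}(\sigma,j')+\mathrm{move}(t,j,i)=\mathrm{out}(\sigma',i')$$
*holds if and only if $\sigma=\sigma'$, $t=s$, $j=j'$ and $i=i'$. Each of the three maps is injective.*

*Proof.* Sufficiency is immediate. For necessity, the equation reads
$$a+\Delta_{t,i}=a'+\Delta_{s',i'},\qquad b+\Delta_{s,j'}=b'+\Delta_{t,j}.$$
By (B), the right side of the first equality has no zero tag, so (A) forces $t=s$. The left side of the second equality has no zero tag either, so (A) forces $t=s'$. Comparing $s$-tags now gives $i=i'$ and $j=j'$. Hence $a=a'$ and $b=b'$.

Every argument of each map occurs in some solution of the equation, and in a solution any two of the three arguments determine the third. So each map is injective. ∎

**Packed words.** Let $\phi(y)=\sum_{p\in[2\nu]}y_p(\nu+2)^p$. This linear map is injective on $\{-1,\dots,\nu\}^{2\nu}$. That box contains all points of the forms in, out, move, in $+$ move and out $-$ move. Moreover, $\phi$ sends in-points and out-points into $[W]$, and $|\phi(\mathrm{move})|<W$. In particular, $K|\Sigma|\le W$.

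Assume $w\ge W^2$ and put $\beta=\lceil w/(K|\Sigma|)\rceil$. Then $\beta\ge W\ge2k$, and (1) gives $\beta W=O(w)$. Cut a word, padded with zeros, into $K|\Sigma|$ symbols $x_{\sigma,j}$ of $\beta$ bits. With $Q=2^{2\beta}$, its *packed form* is the $O(w)$-bit integer
$$X=\sum_{\sigma,j}x_{\sigma,j}\,Q^{\phi(\mathrm{in}(\sigma,j))}.$$
*Lane* $j$ consists of the symbols $x_{\sigma,j}$, $\sigma\in\Sigma$. Packing and unpacking take $O(W)$ time, one symbol at a time. The layout and all public integers below can be tabulated in $W^{O(1)}$ time.

**Lemma 2.** *Let $w\ge W^2$. From a secret permutation $\pi$ of $[K]$, one can obliviously compute a control integer $C_\pi$ of $O(w)$ bits in $O(K\log K)$ time. Given $C_\pi$, one can obliviously move lane $j$ of a packed word to lane $\pi(j)$, for all $j$ at once, in $O(1)$ time.*

*Proof.* Put
$$C_\pi=\sum_{t,j}Q^{W+\phi(\mathrm{move}(t,j,\pi(j)))},\qquad C'=\sum_{t,i}Q^{W-\phi(\mathrm{move}(t,i,i))}.$$
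Each sum has fewer than $K^2$ terms. Each term of $C_\pi$ contributes at most one symbol to any base-$Q$ digit of $XC_\pi$. Since $K^22^\beta\le Q$, there are no carries between digits.

By Lemma 1, digit $W+\phi(\mathrm{out}(\sigma,\pi(j)))$ of the product is exactly $x_{\sigma,j}$. Shift down by $W$ digits and mask away everything except the out-positions. Then multiply by $C'$, shift down again, and keep only the in-positions. By the same argument, this moves the symbol at $\mathrm{out}(\sigma,i)$ to $\mathrm{in}(\sigma,i)$.

It remains to compute $C_\pi$. Let $A_j$ be the sum of $Q^{W+\phi(\mathrm{move}(t,j,i))}$ over all $t,i$, and let $B_i$ be the sum of the same expression over all $t,j$. These integers are public. Since move is injective,
$$C_\pi=\bigvee_j\,(A_j\wedge B_{\pi(j)}).$$
Sort the records $(\pi(j),A_j)$ by their first field and scan them alongside $B_0,\dots,B_{K-1}$. ∎

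### 3.3 Switches

A *switch* applies a secret permutation $\pi$ to $K$ packed words. Write $(x,j)$ for lane $j$ of word $x$. We transpose the words, permute the lanes of each, and transpose again:
$$(x,j)\mapsto(j,x)\mapsto(j,\pi(x))\mapsto(\pi(x),j).$$
As in [9], we reduce the transposition to Walsh–Hadamard transforms.

**Lemma 3.** *Let $w\ge W^2$. Given $C_\pi$ and public tables computable in $2^{O(W)}$ time, a switch runs obliviously in $O(Kk^\alpha)$ time.*

*Proof.* By Lemma 2, it suffices to transpose in this time. We use three steps:
$$(x,j)\mapsto(x,x\oplus j)\mapsto(j,x\oplus j)\mapsto(j,x).$$
The first and last steps are public lane permutations and cost $O(K)$. The middle step moves lane $c$ of word $x$ to word $x\oplus c$.

Fix a bit position belonging to lane $c$, and view the $K$ bits in that position as a vector $z\in\mathbb F_3^K$. By orthogonality of characters,
$$(z_{x\oplus c})_x=K^{-1}H\,\mathrm{diag}\big((-1)^{\langle y,c\rangle}\big)_y\,Hz.$$
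Reduced modulo 3, the circuit of Section 3.1 computes $H$ with $O(Kk^\alpha)$ gates.

Represent each field element by two bits, held at the same position of two integers. A gate then takes $O(1)$ bitwise operations for all positions together. The signs are given by $K$ public masks, and unused positions stay zero.

A smallest circuit for $H$ over $\mathbb F_3$ has at most $Kk$ gates. Exhaustive search finds one in $2^{O(Kk^2)}\le2^{O(W)}$ time. ∎

### 3.4 Permuting an Array

We now connect switches into a network whose settings can be computed quickly and obliviously. Let $q\ge4$ be a power of 4, and set
$$K=q^{48},\qquad D=(2q^2)^{18}.$$
Then $D$ divides $K$, and $D/K\le1/(2q^2)$.

**Splitting.** Suppose that an array holds $L\ge K$ packed words, where $L$ is a power of 4. Each word has a secret class in $[q]$, and each class has exactly $L/q$ members. We want one array per class.

Divide the array into $B=L/K$ blocks and identify them with $\mathbb Z_{\sqrt B}^2$. Let $\tau_0,\dots,\tau_{D-1}$ list all products of $6\log(2q^2)$ expander permutations, with multiplicity. Their average has norm at most $1/(2q^2)$ on vectors with sum zero. The split has three steps.

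1. *Deal.* Sort each block by class with a switch. For each block $v$ and each $p\in[D]$, send the words whose positions are $p$ modulo $D$ to block $\tau_p(v)$. Every block receives $K$ words, and all addresses are public.
2. *Place.* Divide each block into $q$ compartments of size $K/q$. With a switch, put as many words of class $c$ as possible into compartment $c$, for every $c$. The remaining words are *surplus* and fill the vacant places.
3. *Repair.* Compact a copy of the array with the surplus words marked, and call its first $L/q$ entries $E$. For each $c$, concatenate all compartments numbered $c$ with a copy of $E$. Mark the class-$c$ words of the compartments and the surplus class-$c$ words of $E$. Compact, and keep the first $L/q$ entries.

**Lemma 4.** *This procedure separates the classes using $2L/K$ switches and $O(L)$ further time. Its control integers and marks can be computed obliviously from the classes in $O(L\log K)$ time.*

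*Proof.* Let $f_c(v)$ and $f'_c(v)$ count class $c$ in block $v$ before and after dealing. A class occupies an interval of a sorted block, so each residue modulo $D$ gets its share of that class up to an error of one. Hence
$$\Big|f'_c(v)-\frac1D\sum_pf_c(\tau_p^{-1}(v))\Big|\le D.$$
The vector $f_c-K/q$ has sum zero and Euclidean norm at most $K\sqrt B$. The expander bound and the Cauchy–Schwarz inequality give
$$\sum_v|f'_c(v)-K/q|\le\frac{KB}{2q^2}+DB\le\frac L{q^2}.$$
Summing over $c$ shows that at most $L/q$ words are surplus, so $E$ contains all of them. A surplus word of class $c$ never lies in compartment $c$, since that compartment is already full. Each word of class $c$ is therefore marked exactly once in the final compaction for $c$.

The compactions process $3L$ records in total. Computing the addresses for dealing takes $O(L+BD\log q)=O(L)$ time.

To find the settings, run the procedure on the class labels, using sorting in place of switches. The permutation in step 1 comes from sorting. For step 2, sort and scan to rank the words within each class. A word of class $c$ and rank $y<K/q$ takes place $cK/q+y$. Sorting these places together with a list of all places identifies the vacancies, and further sorts pair them with the surplus words. Together with Lemma 2, this costs $O(K\log K)$ per block. We store the marks, which determine how each compaction moves its records. ∎

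**Theorem 1.** *Fix $0<\delta<1/8$, and let $P\ge4$. A secret permutation of $[P]$ can be preprocessed in $O(P\log P)$ time. It can then be applied to any array of $P$ words in time $O(P\log P/(\log\log P)^\delta)$. Both algorithms are deterministic and oblivious.*

*Proof.* Pad $P$ to a power of 4. For $P$ below a suitable constant, use sorting. Otherwise take the largest power $q$ of 4 for which $K=q^{48}$ gives $W\le\sqrt{\log P}$. Then $w\ge W^2$ and $K\le P$, and the public tables take $O(P)$ time. The candidate values of $k=48\log q$ are 96 apart, so maximality gives $k^4\log k=\Omega(\log\log P)$. By the choice of $\alpha$,
$$k^{1-\alpha}=\Omega((\log\log P)^\delta).$$

Pack the words. Split them by the leading $\log q$ bits of their destinations, and recurse on the next bits until the subarrays have length at most $K$. Every word now lies in the same aligned block of length $K$ as its destination. One more layer of switches finishes the permutation, and we unpack.

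There are $O(\log P/k)$ levels. By Lemmas 3 and 4, each takes $O(Pk)$ time to prepare and $O(Pk^\alpha)$ time to run. Packing and unpacking happen only once and cost $O(P\sqrt{\log P})$. These add up to the stated bounds. The recursion has a public shape, and all its components are oblivious. ∎

## 4 Matrix Factorization

The input is a list of $M\ge1$ ratings $r_{ij}$ on distinct user–item pairs. User $i$ has a profile $u_i$ and item $j$ has a profile $v_j$, each consisting of $d$ scalars with given initial values.

**Gradient descent.** With $e_{ij}=r_{ij}-\langle u_i,v_j\rangle$, an iteration of [1] performs the simultaneous updates
$$u_i\leftarrow u_i+\gamma\Big(\sum_je_{ij}v_j-\lambda u_i\Big),\qquad v_j\leftarrow v_j+\gamma\Big(\sum_ie_{ij}u_i-\mu v_j\Big).\tag{2}$$
The sums range over rated pairs, and $\gamma,\lambda,\mu$ are public. We evaluate the same terms and only choose the order of summation. This has no effect when addition is associative. In floating point it may change the rounding.

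### 4.1 The Oblivious Algorithm

Let $\ell=\lceil nm/N\rceil$, so that $1\le\ell\le\min(n,m)$. Cut the rating matrix into $\ell\times\ell$ *tiles*, padding the boundary with unused users and items. The number of tiles is
$$J=\lceil n/\ell\rceil\lceil m/\ell\rceil\le4nm/\ell^2\le4N/\ell.$$
We can thus afford to give every tile its own copy of its $2\ell$ profiles.

The number $M_t$ of ratings in tile $t$ is secret and may vary widely. We divide these ratings into $g_t=\lceil M_t/\ell\rceil$ *batches* of size $\ell$, padded with dummies. Then
$$\sum_tg_t\le M/\ell+J\le5N/\ell.$$
Let $G$ be the least power of two that is at least $5N/\ell$. We allocate $G$ *slots*, each with room for one batch. Note that $J\le G$ and $G\ell=O(N)$.

Profiles reach the slots through a *replication program*, constructed in Section 4.2. In $O(G)$ time it delivers one scalar from each tile $t$ to $g_t$ slots. The program decides which slots these are, and we store the ratings accordingly.

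**Setup phase.**

1. Sort the ratings by tile, together with one sentinel per tile. A scan ranks the ratings within each tile, starting from zero, and writes $g_t$ into the sentinels. Another sort extracts the sentinels in tile order.
2. Build the replication program and run it on the tile numbers. Each slot learns its tile or that it is unused. By sorting and scanning, number the slots of each tile from zero.
3. Give place $p\in[\ell]$ of slot number $y$ of tile $t$ the key $(t,y\ell+p)$. Give each rating the key (tile, rank). Sort places and ratings together, copy each rating into its adjacent matching place during a scan, and sort the places back. All other places receive dummies, attached to the first local user and item.
4. In each slot, list the $\ell$ local users followed by the $\ell$ ratings. Sorting gives a permutation that puts each user immediately before that user's ratings. Record which sorted positions hold users. Preprocess this permutation and its inverse by Theorem 1, padding if $2\ell<4$. Do the same for items.

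Each iteration then has three phases.

**Distribution phase.** Copy the current profiles to the tiles, using public addresses. Run the replication program $2\ell d$ times, once for each scalar position in a tile. Every used slot now holds the profiles of its tile.

**Gradient phase.** In each slot, and for each coordinate, form an array of the $\ell$ user values followed by $\ell$ blanks. Apply the user permutation, copy each user's value onto the following blanks in one scan, and apply the inverse permutation. Repeat for items.

Each rating now has both its profiles and computes $e_{ij}v_j$ and $e_{ij}u_i$. Conditional moves replace the contributions of dummies by zero.

For each coordinate, form an array of $\ell$ zeros followed by the contributions to users. Apply the user permutation and scan backwards, accumulating a sum that is stored and reset at each user. The inverse permutation returns these partial sums in user order. Repeat for items.

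**Collection phase.** Run the transpose of the replication program $2\ell d$ times. This adds up the partial sums over the slots of each tile. Add the results across tiles, using public addresses, and apply (2).

**Theorem 2.** *Fix $0<\delta<1/8$. In the model of Section 2, this deterministic algorithm performs $T\ge1$ iterations of (2) in time*
$$O\!\left(N\log N+TdN\,\frac{\Lambda}{(\log\Lambda)^\delta}\right),$$
*where $N=M+n+m$ and $\Lambda=\log(4+nm/N)$. Its trace depends only on $T,M,n,m,d$ and the word size.*

*Proof.* Each rating lies in exactly one slot, and that slot receives the profiles of the rating's tile. The gradient phase adds the rating's two terms to the partial sums of its user and its item. Dummies and unused slots contribute zero. By Lemma 5 below, collection counts the partial sums of every used slot exactly once. The algorithm therefore evaluates (2).

Steps 1–3 of the setup use Lemma 5 and $O(1)$ sorts and scans of $O(N)$ records. Step 4 costs $O(G\ell\log(2\ell))$. The setup thus takes $O(N\log N)$ time.

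Distribution, collection, scans and arithmetic cost $O(dG\ell)=O(dN)$ per iteration. In addition, each slot applies $8d$ permutations of length $2\ell$. Since $\log\max(4,2\ell)=\Theta(\Lambda)$, Theorem 1 bounds their total cost by $O(dN\Lambda/(\log\Lambda)^\delta)$.

The values $\ell,J,G$ are functions of public parameters, and unused slots are processed like all others. The algorithm is therefore a public sequence of oblivious operations on arrays of public sizes. ∎

### 4.2 Replication

It remains to construct the replication program. The recursion follows Pippenger's generalizer networks [20], with oblivious compaction doing the routing.

**Lemma 5.** *Let $G$ be a power of two, let $J\le G$, and let $g_1,\dots,g_J$ be secret nonnegative integers with sum at most $G$. In $O(G)$ time, one can obliviously construct a program of $O(G)$ conditional copies with public addresses, together with secret marks on its $G$ outputs. The marked outputs consist of exactly $g_t$ copies of input $t$, for each $t$.*

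*Given output values that are zero at unmarked positions, the transposed program obliviously computes, for each $t$, the sum over the outputs assigned to $t$. It also takes $O(G)$ time.*

*Proof.* Pad the input to length $G$ with entries of multiplicity zero. The case $G=1$ is immediate.

Otherwise, at most $G/2$ entries have $g_t\ge2$. Compact these entries, with their multiplicities, in a copy of the input. Recurse on its first $G/2$ entries with multiplicities $\lfloor g_t/2\rfloor$, whose sum is at most $G/2$. Concatenate two copies of the result with the original input, in which the entries of odd multiplicity are marked. Input $t$ now has exactly $g_t$ marked copies. Compact and keep the first $G$ entries.

The total time is $O(G+G/2+\cdots)=O(G)$. Logging the conditional copies, with registers treated as scratch cells, gives the program.

For fixed conditions, the program is a linear map on its cells. To obtain the transpose, reverse the sequence and replace each "if $c$ then $x\leftarrow y$", for distinct cells $x,y$, by "if $c$ then $y\leftarrow y+x$ and $x\leftarrow0$". Start with zeros outside the output cells. Input cell $t$ ends with the sum over all outputs that originate from $t$, and the unmarked ones add zero. ∎

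## 5 A Lower Bound for Atomic Algorithms

Sorting-based methods move profile coordinates intact. We show that algorithms of this kind cannot match Theorem 2, by adapting the counting argument of Goldreich and Ostrovsky [11].

Treat the first coordinate of each current profile as a *token*. Call an implementation of one iteration *atomic* if:

- each token initially occupies $O(1)$ memory cells;
- tokens can only be copied or overwritten;
- for every rating, the tokens of its user and item are in registers together at some time.

The rest of memory may contain arbitrary precomputed information about the ratings.

**Theorem 3.** *Let $d$ be fixed and $M=\omega(\tilde n\log\tilde n)$. The optimal time of an atomic iteration with a fixed trace and $O(1)$ registers is $\Theta(N\Lambda)$.*

*Proof.* For the upper bound, use Section 4 with oblivious sorting in place of Theorem 1.

For the lower bound, let the trace have $t$ steps. We may assume $t\le\tilde n^3$, since $N\Lambda=O(\tilde n^2\log\tilde n)$. Each step brings $O(1)$ new pairs of tokens together, so $t=\Omega(M)$. As $N=O(M)$, this settles the case $M>nm/2$, where $\Lambda=O(1)$.

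Suppose $M\le nm/2$. There are $t^{O(\tilde n)}$ initial placements of tokens in the cells that the trace visits. Since the addresses are fixed, each step has $O(1)$ possible effects on the placement. A history of placements brings $O(t)$ pairs together, so it serves at most $2^{O(t)}$ sets of rated pairs. Every set of $M$ pairs must be served, and therefore
$$(nm/M)^M\le\binom{nm}{M}\le2^{O(t+\tilde n\log\tilde n)}.$$
The assumption on $M$ gives $t=\Omega(M\log(nm/M))=\Omega(N\Lambda)$. ∎

## 6 Related Work

**Oblivious factorization.** Nikolaenko et al. [17] and GraphSC [16] sort all ratings in every iteration. Ohrimenko et al. [1] sort shorter lists. Our propagation and summation scans come from this line of work. Decompositions of a sparse matrix into secret permutations also appear in secure graph learning [23].

Linear cost per iteration is possible with several non-colluding servers [3]. The system of [22] uses a grid of tiles with a large private memory. Neither resource is available in our model. A logarithm of inverse density also occurs in the I/O complexity of sparse matrix–vector multiplication [5].

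**Coded data movement.** Boyle and Naor [6] explained why the counting bound of [11] is hard to extend to algorithms that encode their data. Li, Li and Liu [15] recently used coding to speed up external-memory sorting, where local computation is free.

The closest earlier work is that of Domingues [9]. He permutes fields inside a word by masked products, using a Reed–Solomon code to tell shifts apart, and transposes by Walsh–Hadamard transforms. Our switch shares this plan. His layout takes $O(k/\log k)$ operations for $2^k$ lanes, with $k$ about $\log^{1/5}w$. It saves a factor $\log\log w$ in a randomized, non-oblivious sorting algorithm. Lemma 2 takes $O(1)$ operations and allows $k=\log^{1/4-o(1)}w$. For $w=\Theta(\log P)$, the saving in Theorem 1 is $(\log w)^\delta$, and it holds obliviously for every permutation.

**Other borrowed ideas.** Lemma 1 is a simultaneous triple product property in the sense of [7]. Its pattern of zero and nonzero blocks is modeled on the constructions of [7, 8]. To reduce the dimension, we let the blocks overlap as in Nisan–Wigderson designs [18]. Fischer et al. [10] used nearly orthogonal shifts in a related way to obtain induced matchings. Spreading data over intermediate locations follows Valiant and Brebner [21], and sorting followed by dealing is the basic step of Columnsort [14].

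**Asymptotic comparison.** The table gives the time per iteration for fixed $d$ and constant private memory.

| Method | Time per iteration |
|---|---|
| Scanning the full matrix | $O(nm)$ |
| Global sorting [16, 17] | $O(N\log^2N)$ |
| Ohrimenko et al. [1] | $O(N\log^2\tilde n)$ |
| Optimal sorting or oblivious RAM [2, 4, 12] | $O(N\log\tilde n)$ |
| Section 4 with sorting (independent of [19]) | $O(N\Lambda)$ |
| Theorem 2, for any $0<\delta<1/8$ | $O(N\Lambda/(\log\Lambda)^\delta)$ |

## 7 Conclusions

After an $O(N\log N)$ setup, a word RAM with multiplication and a constant number of private registers can run gradient descent for matrix factorization with a fixed trace and sublogarithmic overhead. Tiling makes the overhead depend on the density of the ratings, and encoding takes it below the limit for atomic algorithms. We do not determine the optimal overhead for unrestricted algorithms. In particular, we leave open whether $O(\Lambda^{1-\varepsilon})$ is achievable in this model for some $\varepsilon>0$.

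## References

[1] O. Ohrimenko, F. Schuster, C. Fournet, A. Mehta, S. Nowozin, K. Vaswani, M. Costa. Oblivious multi-party machine learning on trusted processors. *USENIX Security*, 2016.

[2] M. Ajtai, J. Komlós, E. Szemerédi. An $O(n\log n)$ sorting network. *STOC*, 1983.

[3] T. Araki, J. Furukawa, K. Ohara, B. Pinkas, H. Rosemarin, H. Tsuchida. Secure graph analysis at scale. *CCS*, 2021.

[4] G. Asharov, I. Komargodski, W.-K. Lin, K. Nayak, E. Peserico, E. Shi. OptORAMa: Optimal oblivious RAM. *EUROCRYPT*, 2020.

[5] M. Bender, G. Brodal, R. Fagerberg, R. Jacob, E. Vicari. Optimal sparse matrix dense vector multiplication in the I/O-model. *SPAA*, 2007.

[6] E. Boyle, M. Naor. Is there an oblivious RAM lower bound? *ITCS*, 2016.

[7] H. Cohn, R. Kleinberg, B. Szegedy, C. Umans. Group-theoretic algorithms for matrix multiplication. *FOCS*, 2005.

[8] D. Coppersmith, S. Winograd. Matrix multiplication via arithmetic progressions. *J. Symbolic Computation* 9, 1990.

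[9] G. Marques Domingues. Lowering the word size for expected linear time integer sorting. arXiv:2612.47126.

[10] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, A. Samorodnitsky. Monotonicity testing over general poset domains. *STOC*, 2002.

[11] O. Goldreich, R. Ostrovsky. Software protection and simulation on oblivious RAMs. *J. ACM* 43, 1996.

[12] M. Goodrich. Zig-zag sort: A simple deterministic data-oblivious sorting algorithm running in $O(n\log n)$ time. *STOC*, 2014.

[13] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. *Bull. AMS* 43, 2006.

[14] T. Leighton. Tight bounds on the complexity of parallel sorting. *IEEE Trans. Computers* 34, 1985.

[15] B. Li, Z. Li, S. Liu. Undirected multiple-unicast network coding and faster external-memory integer sorting. arXiv:2610.20079.

[16] K. Nayak, X. Wang, S. Ioannidis, U. Weinsberg, N. Taft, E. Shi. GraphSC: Parallel secure computation made easy. *IEEE S&P*, 2015.

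[17] V. Nikolaenko, S. Ioannidis, U. Weinsberg, M. Joye, N. Taft, D. Boneh. Privacy-preserving matrix factorization. *CCS*, 2013.

[18] N. Nisan, A. Wigderson. Hardness vs randomness. *JCSS* 49, 1994.

[19] OpenAI. Preprint, 2026, Theorem 5.1. Cited here through [9], where it is reference [Ope26].

[20] N. Pippenger. Generalized connectors. *SIAM J. Computing* 7, 1978.

[21] L. Valiant, G. Brebner. Universal schemes for parallel communication. *STOC*, 1981.

[22] How would oblivious memory boost graph analytics on trusted processors? arXiv:2512.24255.

[23] Efficient and secure graph convolutional networks via specialized sparse matrix protocol. arXiv:2502.09808.
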